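# Zero-Overhead Data Pricing via Random Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of training data may be able to run its data selection algorithm only once, while truthful payments seem to require many runs. Ilyas, Saberi and Velegkas (2026) show that one run suffices whenever the algorithm is exactly or approximately monotone. Their proof combines Myerson's payment identity with a recursive resampling of the reported costs. We obtain the same guarantees, with the same constants, from a simpler mechanism. Each report is raised to an independent random floor. A seller is paid her reported price if the floor does not bind, and a fixed price if it does. For a suitable floor distribution, truthfulness reduces to the fact that each of two numbers is at most their maximum. The proof uses no payment identity, recursion or calculus.

## 1. Introduction

Selecting training data is expensive, and paying for it truthfully can be more expensive still. The classical truthful payment to a seller depends on how much she would have sold at every higher report. Each of these counterfactuals costs another run of the selection algorithm.

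The main pricing theorem of Ilyas et al. (2026) removes this overhead. It is their Informal Theorem 3, made formal in their Theorem 4 and Corollary 2. Our contribution is a short, self-contained proof of this result.

### 1.1. Informal model

Each of $k$ sellers reports a private per-sample cost. An acquisition algorithm $A$ maps costs to purchased quantities. It is *$\xi$-monotone* if raising a seller's cost never increases her quantity by more than $\xi$. The buyer may perturb the reports, but must determine all quantities and payments from one run of $A$.

### 1.2. Informal Results

**One call suffices.** For any $\alpha\in(0,1)$, our mechanism agrees with $A$ with probability at least $1-k\alpha$. A truthful seller never loses money. A seller with cost $c$ gains at most $\xi|r-c|$ in expectation by reporting $r$.

**Exact optimization is monotone.** We also give a short proof of the companion result, Theorem 1 of Ilyas et al., that the optimal purchase for linear regression is monotone.

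The first result asserts that a mechanism exists, and we simplify its proof by choosing a different mechanism. The formal statements of Ilyas et al. are phrased for their own resampling mechanisms. Appendix B covers that phrasing too, by the standard argument.

### 1.3. Overview of Techniques

The existing proof has five ingredients:

1. Myerson's integral formula for truthful payments.
2. An unbiased one-sample estimator of that integral.
3. A self-similar resampling procedure, needed because sampling changes the rule being integrated.
4. A check that the resampled rule is monotone and that its expected payments match the formula.
5. A further integral estimate for $\xi>0$.

We use none of these. We draw a floor $W$ that does not depend on the report, so the truth and a lie can be compared at the same value of $W$. We choose its law so that $(M-t)\Pr[W\le t]$ is constant in $t$, where $M$ is the fixed price. With this choice, the gain from a lie is the expectation of a quantity that monotonicity makes nonpositive *pointwise*. The same expression handles $\xi>0$.

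### 1.4. Related work

**Implicit payment computation.** The payment identity is due to Myerson (1981) and Archer & Tardos (2001). Archer et al. (2004) estimate it by sampling, with one extra call per agent. The single-call theorem is due to Babaioff et al. (2015), whose construction Ilyas et al. adapt. We keep the basic idea of Babaioff et al., which is to worsen a report with small probability and compensate the agent generously when this happens.

**Earlier simplifications.** The closest work is the non-recursive form of that reduction, which with probability $\alpha$ replaces a bid $b$ by $bV^{1/(1-\alpha)}$ for a uniform $V$ (Shnayder et al., 2012; Wilkens & Sivan, 2015). This removes the recursion, but the analyses we know still match expected payments to Myerson's integral. Wilkens and Sivan also characterize single-call reductions, and our mechanism should be viewed as a particular member of the class they study. What we believe to be new is this choice of mechanism and its pointwise proof. Other simplifications use two calls or settle for Bayesian incentive compatibility (see Babaioff et al., 2015, Section 2.1).

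**Classical tools.** Comparing a report with an independent random threshold goes back to Becker et al. (1964). Our floor is a reflected copy of the equal-revenue distribution from auction theory (see, e.g., Hart & Nisan, 2017). Our monotonicity proof combines the rescaling used by Ilyas et al. with the usual revealed-preference argument for cost minimization (e.g., Varian, 1984).

## 2. Formal Model

**Definitions and setup.** Seller $i\in[k]$ has a private cost $c_i$ and submits a report $\hat c_i$. Both lie in a public interval $[\underline c_i,\overline c_i]\subset\mathbb R_{>0}$ of length $\Delta_i>0$. If she sells $n_i$ samples for a total payment $p_i$, her utility is $p_i-c_in_i$. We write $a\vee b=\max\{a,b\}$.

An *acquisition algorithm* is a measurable map $A(x;\omega)\in\mathbb R^k_{\ge0}$. Here $x$ is a cost profile, and $\omega$ collects the randomness of the algorithm, its oracles and nature. As in Ilyas et al., the algorithm respects a budget:
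$$\sum_i x_iA_i(x;\omega)\le B.$$
In particular $A$ is bounded, so its expectations are finite.

**Monotonicity.** For $\xi\ge0$, a function $g$ is *$\xi$-monotone* if $g(y)\le g(x)+\xi$ whenever $x\le y$. The algorithm is $\xi$-monotone if $x_i\mapsto\mathbb E_\omega[A_i(x_i,x_{-i};\omega)]$ is $\xi$-monotone for every $i$ and $x_{-i}$. Exact monotonicity is the case $\xi=0$.

## 3. Main Results and Proof Overviews

### 3.1. Pricing with a single call

**How should the buyer pay after one run?** Fix $\alpha\in(0,1)$ and define the prices
$$M_i:=\underline c_i+\Delta_i/\alpha\;>\;\overline c_i .$$

---

**Algorithm 1** Random-Floor Mechanism

**Require:** Reports $\hat c$, acquisition algorithm $A$

1. Draw $V_1,\dots,V_k$ uniformly from $(0,1]$, independently of each other and of $\omega$. Set the floors $W_i:=M_i-(M_i-\overline c_i)/V_i$.
2. Set $X_i:=\hat c_i\vee W_i$ and purchase $n:=A(X;\omega)$.
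3. Pay seller $i$ the amount $\hat c_i\,n_i$ if $W_i\le\hat c_i$, and $M_i\,n_i$ otherwise.

---

Since $W_i\le\overline c_i$, the vector $X$ is a valid cost profile.

**Theorem 1** (Zero-overhead payments). *If $A$ is $\xi$-monotone, then Algorithm 1 has the following properties.*

(i) ***Single call.*** *It runs $A$ exactly once.*

(ii) ***Truthfulness in expectation.*** *Fix a seller $i$ with true cost $c$ and any reports of the others. Her expected utility $U(r)$ from reporting $r$ satisfies*
$$U(r)-U(c)\le\xi|r-c|\le\xi\Delta_i .$$
*If $A$ remains $\xi$-monotone when all or part of $\omega$ is fixed, the bound also holds with that randomness fixed. In particular, an ex-post monotone algorithm gives exact truthfulness for every realization of nature.*

(iii) ***Universal ex-post individual rationality.*** *A truthful seller has nonnegative utility in every realization.*

(iv) ***Allocation preservation.*** *With probability at least $1-k\alpha$ we have $X=\hat c$, and hence $n=A(\hat c;\omega)$.*

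(v) ***Feasibility.*** *In every realization, $\sum_i\hat c_in_i\le B$.*

Appendix A.1 contains the proof. Its main step writes the gain from reporting $r$ as a positive multiple of $\mathbb E[g(r\vee W_i)-g(Z)]$. Here $g$ is the seller's allocation curve, and $Z$ always equals either $r$ or $W_i$.

The simplification does not raise the worst-case price. The canonical mechanism of Ilyas et al. (their Equation 25) pays up to $\hat c_i+(\overline c_i-\hat c_i)/\alpha$ per sample. The maximum of this over reports is exactly $M_i$.

### 3.2. Monotonicity for linear regression

**Does the optimal purchase satisfy the hypothesis?** Let $\Sigma_1,\dots,\Sigma_k$ be the positive definite second-moment matrices of the sources. The loss of a purchase $w\in\mathbb R^k_{\ge0}$ is
$$f(w)=\operatorname{tr}\Big[\big(\textstyle\sum_iw_i\Sigma_i\big)^{-1}\Big],\qquad f(0)=\infty .$$
Call $w$ *optimal for $c$* if it minimizes $f$ subject to $\langle c,w\rangle\le B$.

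**Theorem 2** (Optimal purchases are monotone). *Let $c,c'\in\mathbb R^k_{>0}$ agree except that $c_j<c'_j$. If $w$ is optimal for $c$ and $w'$ is optimal for $c'$, then $w'_j\le w_j$.*

The proof, in Appendix A.2, rescales both purchases to have loss one and compares their costs. Ilyas et al. also allow $c=c'$. In that case the same optimizer must be used on both sides, since for two identical sellers every split of the budget is optimal.

## 4. Conclusion

One run of an approximately monotone algorithm suffices for approximately truthful data pricing. With an equal-revenue floor, this follows from a direct comparison of two reports, without characterizing truthful payments. Our argument relies on costs being totally ordered. We do not know whether the multi-parameter reduction of Babaioff et al. (2015) has a similar proof.

## Impact Statement

This work simplifies the proof of a known result, and we foresee no consequences beyond those of that result.

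## A. Omitted Details from Section 3

### A.1. Proof of Theorem 1

*Proof.* Fix a seller $i$ and drop her index from $M,W,V,\Delta,\underline c,\overline c$. Let $F(t):=\Pr[W\le t]$. For $t\le\overline c$, the event $W\le t$ is the event $V\le(M-\overline c)/(M-t)$. Hence
$$(M-t)\,F(t)=M-\overline c\qquad\text{for all }t\le\overline c. \tag{1}$$

Part (i) is immediate. Part (iii) holds because both per-sample prices are at least the report. Part (v) holds because $\hat c\le X$ coordinatewise. By (1), the floor binds with probability at most $1-F(\underline c)=\Delta/(M-\underline c)=\alpha$, so a union bound gives (iv).

For (ii), let $g(x):=\mathbb E[A_i(x,X_{-i};\omega)]$. This is an average of $\xi$-monotone functions, so it is $\xi$-monotone. By independence, a seller who reports $r$ sells $g(r\vee W)$ samples in expectation given $W$. Her profit per sample is $(M-c)-(M-r)\mathbf 1\{W\le r\}$. Therefore
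$$
\begin{aligned}
U(r)&=(M-c)\,\mathbb E[g(r\vee W)]-(M-r)F(r)\,g(r)\\
&=(M-c)\,\mathbb E\big[g(r\vee W)-\mathbf 1\{W\le c\}\,g(r)\big],
\end{aligned}
$$
where the second line uses $(M-r)F(r)=(M-c)F(c)$ from (1). At $r=c$, the expression in brackets equals $\mathbf 1\{W>c\}\,g(W)$. Subtracting,
$$
U(r)-U(c)=(M-c)\,\mathbb E\big[g(r\vee W)-g(Z)\big],
\qquad
Z:=\begin{cases}r&\text{if }W\le c,\\ W&\text{if }W>c.\end{cases}
$$
Since $Z\le r\vee W$, the difference $g(r\vee W)-g(Z)$ is always at most $\xi$. This already proves the case $\xi=0$. Moreover, $Z=r\vee W$ unless $\min\{r,c\}<W\le\max\{r,c\}$. Using (1) once more,
$$
U(r)-U(c)\le\xi\,(M-c)\,|F(r)-F(c)|=\xi\,|r-c|\,F(r)\le\xi\,|r-c| .
$$
The claim for fixed randomness is the same statement applied to $A$ with that randomness held fixed. $\square$

### A.2. Proof of Theorem 2

*Proof.* We have $f(tv)=f(v)/t$ for $t>0$, so $u:=f(w)\,w$ and $u':=f(w')\,w'$ both have loss one. The purchase $Bu'/\langle c,u'\rangle$ is feasible for $c$ and has loss $\langle c,u'\rangle/B$. Optimality and feasibility of $w$ then give
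$$\langle c,u'\rangle\ge Bf(w)\ge\langle c,u\rangle .$$
By symmetry, $\langle c',u\rangle\ge\langle c',u'\rangle$. Adding the two inequalities gives $(c'_j-c_j)(u_j-u'_j)\ge0$, that is, $f(w')\,w'_j\le f(w)\,w_j$. Since $w'$ is feasible for $c$, we also have $0<f(w)\le f(w')$. Hence $w'_j\le w_j$. $\square$

## B. The Self-Resampling Mechanisms

For completeness, we verify (i)–(v) for the mechanisms named in Theorem 4 and Corollary 2 of Ilyas et al. This appendix condenses their argument and that of Babaioff et al. (2015). It is not new, and nothing above depends on it.

**The mechanisms.** Independently across sellers and of $\omega$, a report $r$ is mapped to a random pair $(X_i(r),Y_i(r))$. The report $\overline c_i$ is left unchanged. The pair satisfies three conditions.

(a) For each fixed seed, $X_i(r)$ is nondecreasing in $r$.

(b) For $r<\overline c_i$, we have $X_i=Y_i=r$ with probability $1-\alpha$. Otherwise $r<Y_i\le X_i\le\overline c_i$, and $Y_i$ has a positive conditional density $\varphi_r$ on $(r,\overline c_i)$.

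(c) Given $Y_i(r)=t>r$, the variable $X_i(r)$ has the law of $X_i(t)$.

The buyer purchases $n=A(X;\omega)$. Seller $i$ receives $rn_i$, plus a bonus $n_i/(\alpha\varphi_r(Y_i))$ if $Y_i>r$.

**Verification.** There is one call, the bonus is nonnegative, each report changes with probability at most $\alpha$, and no report decreases. This gives (i) and (iii)–(v).

For (ii), define $g$ as in Appendix A.1 and let $h(r):=\mathbb E[g(X_i(r))]$. By (a), $h$ is $\xi$-monotone. By (b), (c) and independence, the expected bonus is
$$\int_r^{\overline c_i}\alpha\varphi_r(t)\,\frac{h(t)}{\alpha\varphi_r(t)}\,dt=\int_r^{\overline c_i}h(t)\,dt .$$
Thus $U(r)=(r-c)h(r)+\int_r^{\overline c_i}h(t)\,dt$. For either order of $r$ and $c$,
$$U(r)-U(c)=\int_c^r\big(h(r)-h(t)\big)\,dt\le\xi\,|r-c| .$$
The last step needs only that the resampled rule $h$ is $\xi$-monotone. The claim for fixed randomness follows as in Appendix A.1. $\square$
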